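# A Short Proof of the Convergence Theorem for Ranking Measures, with the Regularity Conditions It Needs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of He, Wang, Chen and Liu on the behavior of a ranking measure as the number of i.i.d. documents grows. For any finite number of relevance levels, we show that (i) with a summable discount, the measure does not have the convergence property; (ii) with a regular discount that decays more slowly than every power, it converges to 1; (iii) with a regular discount of order $r^{-\alpha}$, $0<\alpha\le1$, it converges to an explicit value that in general depends on the model, provided, when $\alpha=1$, that the mean gain at the top of the score range has a limit. Regularity is a scaling condition met by $1/\log(r+1)$ and by $r^{-\alpha}$. The original statement omits both provisos and is false without them. In fact, every irregular discount in (ii) or (iii) fails to have the convergence property. All the limits follow from one distribution-free inequality, whose proof needs only the variance of an i.i.d. sum and the Cauchy–Schwarz inequality.

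## 1. Introduction

A search engine is usually evaluated on a few labeled documents per query and then used on a very large number of them. It is therefore natural to ask whether a ranking measure such as NDCG (Järvelin and Kekäläinen, 2002) has a limit as the number of documents grows, and whether that limit tells models apart. The main theorem of He et al. (2010, Theorem 10) describes three situations.

(1) If the discount decays fast, the measure does not converge.

(2) If it decays very slowly, the measure converges to 1 for every model.

(3) If it has order $r^{-\alpha}$ with $\alpha\in(0,1]$, the limit depends on the model.

The difficulty is that the terms of the measure depend on each other through the ranks, and that the normalization is random. He et al. treat (2) and (3) separately. For (3) they use one lemma on the limiting mean of the measure and another on its variance, and they omit the proof for multi-level labels. The closest later work we know is Wang et al. (2013). It gives separate limit theorems for $1/\log(r+1)$, $r^{-\alpha}$ and $r^{-1}$. The last two assume that relevance depends continuously on the score quantile, and their multi-level proofs are again omitted. That paper also proves almost sure convergence for the logarithmic discount and studies distinguishability, which we do not address.

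Our proof starts from one observation. The top $k$ documents, and the documents whose scores lie in the top $k/n$ of the score distribution, are two prefixes of the same list. Their total gains thus differ by at most a binomial fluctuation. Every discount is a nonnegative combination of top-$k$ cutoffs, so this gives a single inequality (Lemma 7) that covers all discounts, all label sets, and both the numerator and the normalization. The proof needs no distribution of an order statistic, no covariance between positions and no exponential tail bound. For $\alpha<1$ it needs no continuity assumption either.

The ingredients have precedents. Replacing ranks by uniform variables, with monotone weights split into steps, goes back to Hájek (1961). Sample and population cutoffs at a fixed fraction of the list are compared by Clémençon and Vayatis (2007) and Kar et al. (2015). Laws of large numbers for similar sums with a fixed weight function appear in Gribkova and Zitikis (2017). Our deterministic approximation is a variant of the "pseudo-expectation" of Wang et al. (2013).[^1] The contribution here is the short argument that combines these ideas, together with a correction of the theorem.

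The correction is needed because He et al. specify discounts only up to $\Omega$ and $\Theta$. In that generality (2) and (3) are false, so we do not prove them as printed. We prove (2), and (3) for $\alpha<1$, for exactly those discounts for which they are true. For $\alpha=1$ we allow every discount of order $r^{-1}$. The original limit in that case, $P(Y=1\mid f(X)=1)$, conditions on a null event. We read it as a limit and assume that this limit exists.

Sections 2 and 3 define ranking measures and their convergence. Section 4 proves the theorem. Section 5 shows that the added conditions cannot be dropped, and Section 6 concludes.

[^1]: Our comparison rests on the main texts of these two papers. We did not have their appendices at hand, and the attribution of the pseudo-expectation is from memory.

## 2. Ranking Measures

Let $S_n$ consist of $n$ i.i.d. copies $(X_i,Y_i)$ of a document $X$ and its label $Y\in\{0,\dots,L-1\}$. A ranking model is a measurable real function $f$, and it lists the documents by decreasing score $f(X_i)$. Ties are broken by independent uniform variables $V_i$ on $(0,1)$, smaller first. Let $\pi_f(r)$ be the index of the document at position $r$.

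The gain function $G$ is nondecreasing, with $G(0)=0<G(L-1)$. The discount function $D$ is nonnegative and nonincreasing, with $D(1)>0$. Writing $Z_i=G(Y_i)$ and $Z=G(Y)$, the ranking measure is

$$M(f,S_n)=\frac{\mathrm{DCG}_n}{N_n},\qquad \mathrm{DCG}_n=\sum_{r=1}^n D(r)\,Z_{\pi_f(r)}.$$

Here $N_n$ is the value of $\mathrm{DCG}_n$ for the *ideal list*, which is sorted by label, and $0/0=0$. This covers NDCG, NDCG@$k$ and NERU. In Section 4.1 we also allow $N_n$ to be a positive constant, which covers WTA and Precision@$k$.

We consider only distributions with $\mathbf EZ>0$. Let $q_j=P(Y\ge j)$, and let $\ell$ be the highest label of positive probability. Rescaling $G$, we assume $G(\ell)=1$, so that $0\le Z\le1$.

## 3. Convergence of Ranking Measures

**Definition 1** *A model $f$* converges *if $M(f,S_n)$ tends in probability to a constant $M(f)$. The measure has the* convergence property *if every model converges under every distribution. Convergence is* non-trivial *if, under some distribution, two models have different limits, and* trivial *otherwise.*

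## 4. Main Results

We use the classification of He et al., with $\Omega$ and $\Theta$ denoting bounds that hold for all large $r$.

**Definition 2** *A discount is of*

1. ***Type 1*** *if $D(r)=o(r^{-1-\epsilon})$ for some $\epsilon>0$;*
2. ***Type 2*** *if $D(r)=\Omega(r^{-\epsilon})$ for all $\epsilon>0$, in which case we put $\alpha=0$;*
3. ***Type 3*** *if $D(r)=\Theta(r^{-\alpha})$ for some $\alpha\in(0,1]$.*

We need two pieces of notation. The first describes how the discount spreads its weight over the list:

$$F(x)=\int_0^xD(\lceil y\rceil)\,dy,\qquad W_n(t)=\frac{F(tn)}{F(n)},\qquad w_n(u)=\frac{nD(\lceil nu\rceil)}{F(n)}.$$

Thus $F(n)=\sum_{r\le n}D(r)$, which tends to infinity for Types 2 and 3. The function $w_n$ is a nonincreasing probability density on $(0,1)$ with distribution function $W_n$. In particular, $W_n$ is concave and $W_n(t)\ge t$.

**Definition 3** *A discount of Type 2 or 3 is* regular *if $W_n(t)\to t^{1-\alpha}$ for all $t\in(0,1)$.*

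This is regular variation of $F$ (Bingham et al., 1987). It holds for $D(r)=1/\log(r+1)$, where $F(x)\sim x/\log x$. It holds for $D(r)\sim cr^{-\alpha}$ with $\alpha<1$, where $F(x)\sim cx^{1-\alpha}/(1-\alpha)$. For $\alpha=1$ it is automatic, since $F(n)-F(tn)\le nD(\lceil tn\rceil)=O(1)$.

The second piece of notation is the quantile of a document, counted from the top. With $P_f(s)=P(f(X)>s)$ and $\Delta_f(s)=P(f(X)=s)$, put

$$U=P_f(f(X))+V\,\Delta_f(f(X)).$$

This is the standard distributional transform, and $U$ is uniform on $(0,1)$ (Rüschendorf, 2009). The second term vanishes when the scores have a density. Almost surely, $f$ lists the documents by increasing $U_i$. Using the label as the score gives the quantile $U^*$ of the ideal list, and $Y=j$ when $q_{j+1}<U^*<q_j$.

### 4.1 Analysis of Type 1 Discount Functions

**Theorem 4** *If $F(\infty)=\sum_rD(r)<\infty$ and $\mathrm{Var}(Z\mid X)\ge\sigma^2>0$ almost surely, then no model converges.*

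**Proof** If $m$ documents have label $\ell$, the ideal normalization lies between $F(m)$ and $F(\infty)$. So under either normalization, $N_n$ tends almost surely to a constant. If $f$ converged, then $\mathrm{DCG}_n\in[0,F(\infty)]$ would tend in probability to a constant, and its variance would tend to 0. But given all $X_i$ and $V_i$, the list is fixed and the labels are independent. Hence $\mathrm{Var}(\mathrm{DCG}_n)\ge D(1)^2\sigma^2$. ■

Wang et al. (2013) prove a similar statement under a related noise condition. Taking $Y$ independent of $X$ and uniform on $\{0,L-1\}$ gives the following.

**Corollary 5** *A measure with a Type 1 discount, such as NERU or a top-$k$ measure, does not have the convergence property.*

### 4.2 Analysis of Type 2 and Type 3 Discount Functions

**Theorem 6** *Let $D$ be of Type 2 or 3.*

*(a) If $\alpha<1$ and $D$ is regular, then for every distribution and every model,*

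$$M(f,S_n)\xrightarrow{p}\frac{(1-\alpha)\,\mathbf E[ZU^{-\alpha}]}{\sum_{j=0}^{L-1}G(j)\,(q_j^{1-\alpha}-q_{j+1}^{1-\alpha})}.$$

*(b) If $\alpha=1$ and $\tau_f=\lim_{t\downarrow0}\mathbf E[Z\mid U\le t]$ exists, then $M(f,S_n)\xrightarrow{p}\tau_f$.*

The proof rests on one lemma.

**Lemma 7** *For every discount, distribution, model and $n$,*

$$\mathbf E\left|\frac{\mathrm{DCG}_n}{F(n)}-\mathbf E[Zw_n(U)]\right|\le2\sqrt{\frac{D(1)}{F(n)}}.$$

*The same holds with $N_n$ and $U^*$ in place of $\mathrm{DCG}_n$ and $U$.*

**Proof** For $k\le n$, let $T_k$ be the total gain of the first $k$ documents in the list, and let

$$K_k=\sum_{i=1}^n\mathbf 1\{U_i\le k/n\},\qquad T_k'=\sum_{i=1}^nZ_i\mathbf 1\{U_i\le k/n\}.$$

Then $T'_k$ is the total gain of the first $K_k$ documents, so $|T_k-T'_k|\le|K_k-k|$. Both $K_k$ and $T'_k$ are sums of $n$ i.i.d. terms with second moment at most $k/n$, so both have variance at most $k$. Since $\mathbf EK_k=k$,

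$$\mathbf E|T_k-\mathbf ET'_k|\le\mathbf E|K_k-k|+\mathbf E|T'_k-\mathbf ET'_k|\le2\sqrt k.$$

Put $d_k=D(k)-D(k+1)$ for $k<n$, and $d_n=D(n)$. Then $d_k\ge0$ and $D(r)=\sum_{k=r}^nd_k$ for $r\le n$. Consequently $\sum_kd_k=D(1)$, $\sum_kkd_k=F(n)$, and

$$\mathrm{DCG}_n=\sum_kd_kT_k,\qquad F(n)\,\mathbf E[Zw_n(U)]=\sum_kd_k\,\mathbf ET'_k.\tag{1}$$

By Cauchy–Schwarz, the expected absolute difference of these two sums is at most

$$2\sum_kd_k\sqrt k\le2\sqrt{D(1)F(n)}.$$

We used only that the pairs $(U_i,Z_i)$ are i.i.d., with $U_i$ uniform and $Z_i\in[0,1]$. So the argument also applies to the ideal list. ■

**Proof of Theorem 6** Let $a_n=\mathbf E[Zw_n(U)]$ and

$$b_n=\mathbf E[Zw_n(U^*)]=\sum_jG(j)\,\big(W_n(q_j)-W_n(q_{j+1})\big).$$

Both lie in $[0,1]$, and $b_n\ge W_n(q_\ell)\ge q_\ell>0$. Whenever $F(n)\to\infty$, Lemma 7 therefore gives

$$M(f,S_n)-a_n/b_n\xrightarrow{p}0.\tag{2}$$

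(a) By regularity, $b_n$ tends to the stated denominator. Since $w_n$ is nonincreasing, for $u\in(0,1)$ and small $h>0$,

$$\frac{W_n(u+h)-W_n(u)}h\le w_n(u)\le\frac{W_n(u)-W_n(u-h)}h.$$

Letting $n\to\infty$ and then $h\to0$, we get

$$w_n(u)\to w(u):=(1-\alpha)u^{-\alpha}.\tag{3}$$

Both $w_n$ and $w$ are probability densities, so dominated convergence gives $\int|w_n-w|=2\int(w-w_n)^+\to0$ (Scheffé's lemma). Hence $a_n\to\mathbf E[Zw(U)]$, the stated numerator.

(b) Given $\epsilon>0$, choose $t\in(0,1)$ such that $|\mathbf E[Z\mid U\le u]-\tau_f|\le\epsilon$ for $0<u\le t$. By (1), $a_n$ is the average of the numbers $\mathbf E[Z\mid U\le k/n]$ with weights $kd_k/F(n)$. The indices $k>tn$ have total weight at most $nD(\lceil tn\rceil)/F(n)\to0$. So $\limsup|a_n-\tau_f|\le\epsilon$, and $a_n\to\tau_f$. Finally, $1\ge b_n\ge W_n(q_\ell)\to1$. ■

### 4.3 Results for Binary and Multi-level Relevance Judgment

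We can now state the main theorem of He et al. in its corrected form.

**Theorem 8** *For every $L\ge2$ and every gain function:*

*(1) if $D$ is of Type 1, then $M$ does not have the convergence property;*

*(2) if $D$ is of Type 2 and regular, then every model converges to 1;*

*(3) if $D$ is of Type 3 and regular, then every model converges (for $\alpha=1$, every model for which $\tau_f$ exists). The convergence is non-trivial: whenever $\mathbf E[Z\mid X]$ is not almost surely constant, there are two models with different limits.*

**Proof** Part (1) is Corollary 5. Part (2) is Theorem 6(a) with $\alpha=0$, where the numerator and the denominator both equal $\mathbf EZ$. The convergence in (3) is Theorem 6.

For the last claim, let $A=\{x:\mathbf E[Z\mid X=x]>\mathbf EZ\}$ and $p=P(X\in A)\in(0,1)$. Let $z_1>z_0$ be the mean gains on $A$ and on its complement. The constant model $f_0$ and the model $f_1=\mathbf 1_A$ have, respectively,

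$$a_n=z_0+(z_1-z_0)\,p\qquad\text{and}\qquad a_n=z_0+(z_1-z_0)\,W_n(p).\tag{4}$$

They share the same $b_n$, and $W_n(p)\to p^{1-\alpha}>p$. By (2), their limits differ. ■

**Remark:** Ties are not essential here. If $V$ is included among the features, the scores $1-V$ and $(\mathbf 1_A(X)+1-V)/2$ have densities and produce the same two lists. If $\mathbf E[Z\mid X]$ is constant, then $a_n=\mathbf EZ$ for every model, so no two limits can differ.

The explicit formulas of He et al. (their Theorem 7 and Corollary 11) follow by substitution. We state them without the scaling $G(\ell)=1$.

**Corollary 9** *Suppose $f(X)$ has a density on $[0,1]$, and let $g_f(s,j)$ be the joint density of $(f(X),Y)$.*

*(1) If $D(r)=1/\log(r+1)$, then $M(f)=1$.*

*(2) If $D(r)=r^{-\alpha}$ with $\alpha\in(0,1)$, or $D$ is any regular discount of that order, then*

$$M(f)=\frac{(1-\alpha)\int_0^1\sum_jG(j)\,g_f(s,j)\,P_f(s)^{-\alpha}\,ds}{\sum_jG(j)\,(q_j^{1-\alpha}-q_{j+1}^{1-\alpha})}.$$

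*(3) If $D(r)=\Theta(r^{-1})$, the support of $f(X)$ contains 1, and each $P(Y=j\mid f(X)=s)$ is continuous at $s=1$, then*

$$M(f)=\frac1{G(\ell)}\sum_jG(j)\,P(Y=j\mid f(X)=1).$$

**Proof** Apply Theorem 6 with $U=P_f(f(X))$. In (3), the event $\{U\le t\}$ has the form $\{f(X)\ge s_t\}$ with $s_t\to1$ as $t\to0$, so continuity identifies $\tau_f$. ■

### 4.4 Summary

This completes the proof of the main theorem. Type 1 needs one lower bound on a variance. For Types 2 and 3, Lemma 7 replaces the measure by the deterministic ratio $a_n/b_n$, whose limit is read off from the weights $w_n$.

## 5. Counterexamples

This section explains why Theorem 8 differs from the printed statement. Nothing in Section 4 depends on it.

### 5.1 Regularity Is Necessary

**Proposition 10** *If a discount of Type 2 or 3 is not regular, then there is a distribution under which no model converges.*

**Proof** For $t\in(0,1)$, let $Y$ be independent of $X$, equal to $L-1$ with probability $t$ and to 0 otherwise. Then every model has $a_n=t$ and $b_n=W_n(t)$. Suppose that for each $t$ some model converges. By (2), $W_n(t)$ has a limit $W(t)\in[t,1]$.

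The rest is the classical argument from regular variation. Since $F$ is Lipschitz and tends to infinity, $F(tx)/F(x)\to W(t)$ also as $x\to\infty$ through the reals. Hence $W(st)=W(s)W(t)$. As $W$ is positive and monotone, $W(t)=t^\beta$ for some $\beta$. Then $F(2^{j+1})/F(2^j)\to2^\beta$, so $j^{-1}\log_2F(2^j)\to\beta$. Definition 2 gives $F(n)=n^{1-\alpha+o(1)}$. Therefore $\beta=1-\alpha$, and $D$ is regular. ■

**Example 11** Round $1/\log(r+1)$, or $r^{-\alpha}$ with $\alpha\in(0,1)$, down to an integer power of 2. The resulting discount $D$ has the same type, and $D(m+1)\le D(m)/2$ for infinitely many $m$. For $n=2m$ this gives $w_n(3/4)/w_n(1/2)\le1/2$. If $D$ were regular, (3) would make this ratio tend to $(2/3)^\alpha>1/2$. So $D$ is irregular, and by Proposition 10 it refutes the printed statement for its type. Multiplying $D$ by $1+1/r$ gives a strictly decreasing example.

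### 5.2 A Condition on the Model Is Needed when $\alpha=1$

**Example 12** Let $D(r)=1/r$, let $X$ be uniform on $(0,1)$, and let $f(x)=1-x$, so that $U=X$. Put $n_j=2^{j!}$ and $I_j=(1/n_{j+1},1/n_j]$ for $j\ge1$. Let $Y=L-1$ if $X\in I_j$ for some even $j$, and $Y=0$ otherwise. For $n=n_{j+1}$,

$$\int_{I_j}w_n=\frac{F(n/n_j)-F(1)}{F(n)}\to1,$$

because $F(x)\sim\log x$ and $\log n_j=o(\log n)$. Thus $a_n$ tends to 1 along even $j$ and to 0 along odd $j$, while $b_n\to1$. By (2), $f$ does not converge.

### 5.3 What Holds without the Added Conditions

Although limits may fail to exist, the contrast between Types 2 and 3 holds under the original definitions alone.

**Proposition 13** *(a) For every Type 2 discount, there is a sequence of sample sizes along which $M(f,S_n)\xrightarrow{p}1$ for every distribution and model. In particular, 1 is the only possible limit.*

*(b) For every Type 3 discount, if $\mathbf E[Z\mid X]$ is not almost surely constant, there is $\delta>0$ such that the models in (4) satisfy $P\big(M(f_1,S_n)-M(f_0,S_n)>\delta\big)\to1$.*

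**Proof** The function $h_n(t)=W_n(t)-t$ is concave and nonnegative on $[0,1]$.

(a) If $\liminf h_n(1/2)>0$, then $F(2^{j+1})\le cF(2^j)$ for some $c<2$ and all large $j$. This contradicts $F(n)=n^{1-o(1)}$. So $h_n(1/2)\to0$ along a subsequence. By concavity, $h_n(t)\le2h_n(1/2)$ for all $t$. Thus $W_n(t)\to t$ along that subsequence, and the proof of Theorem 6(a) applies along it.

(b) Definition 2 gives $\liminf W_n(t)\ge ct^{1-\alpha}$, with $c>0$ independent of $t$. Hence $\liminf h_n(t)>0$ for some small $t<p$. By concavity, $h_n(p)\ge(1-p)h_n(t)$. The claim follows from (2), (4) and $b_n\le1$. ■

## 6. Conclusion and Future Work

Comparing two prefixes of the ranked list yields the limit theorems of He et al. for binary and multi-level labels at once. The same comparison shows that, for discounts of Type 2 or 3 with $\alpha<1$, the convergence property is equivalent to regularity. It would be interesting to apply the comparison to measures that are not linear in the gains, such as average precision, and to make it uniform over classes of models.
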